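# Generic Oscillation of the Inexact Augmented Lagrangian Method for Discriminative Projection at Tight Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Peng, and Zhu compute the projection in their discriminative projection and representation-based classification (DPRC) framework by an inexact augmented Lagrangian method (ALM), and they prove subsequence convergence. We show that this cannot be improved to convergence of the whole sequence, even for generic data. We consider projected dimension at least two, zero initial multipliers, wide safeguards, and exact block updates with fixed proximal parameters. For generic data, almost every feasible start, and every large initial penalty, tolerances below a small multiple of the inverse squared penalty cause an approximate reflection of the computed basis at every outer iteration after the first. The projection subspace converges, but the projection matrix and the multipliers do not. Reaching feasibility error $\zeta$ then takes $\Omega(\zeta^{-2})$ inner sweeps. For rapidly decreasing geometric tolerances the threshold is sharp: loosening them by a constant factor restores convergence and lowers the cost to $O(\zeta^{-1/3}\log^2(1/\zeta))$. Generic data include almost every normalized training set with sufficiently many classes of a common size $t\ge2$. They also include every training set that is not a tight frame, after almost every perturbation of its scatter matrix.

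**Key words.** discriminative projection, augmented Lagrangian method, proximal alternating minimization, rotational symmetry, nonconvergence, iteration lower bound

**AMS subject classifications.** 65K05, 90C26, 90C30, 68T10

## 1. Introduction and related works

The DPRC framework [8] learns a matrix $P$ with $d$ orthonormal columns and applies sparse representation classification to the projected samples. The matrix is found by a safeguarded ALM with penalties $\rho_k$. Each subproblem is solved to a tolerance $\epsilon_k$ by proximal alternating minimization (PAM) [3], started at the previous iterate. For any $\epsilon_k\downarrow0$, every accumulation point of a bounded run is critical [8, Theorem 4.7]. The earlier methods of Chen, Ji, and You [7] and of Zhu et al. [15] have guarantees of the same kind.

Stronger results are known in other settings. Under second-order sufficiency, an ALM with accurate subproblem solutions converges locally with bounded penalties [2, 10]. Under the Kurdyka–Łojasiewicz property, whole-sequence convergence holds for several proximal, linearized, and single-loop variants [6, 12, 13, 16]. Neither theory covers the DPRC algorithm. It has an inner loop of unbounded length, and its model is invariant under $P\mapsto PQ$ for orthogonal $Q$, so no minimizer is isolated when $d\ge2$.

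The closest negative result that we know is due to Dolgopolik [9]. If two optimal solutions have no common multiplier, then the augmented Lagrangian has no global saddle point, and methods that minimize it globally have unbounded penalties or multipliers. This does not determine the behavior of a warm-started local solver, which need never visit a second solution. Lin et al. [12] construct a nonsmooth Stiefel problem on which ADMM fails to converge from a particular start. Rebjock and Boumal [14] observe that exact trust-region steps can behave badly near nonisolated minima.

This paper shows that the DPRC algorithm fails to converge on typical instances, and it identifies the accuracy at which the failure begins. We assume $d\ge2$, zero initial multipliers, a safeguarding box that contains the relevant multipliers, exact PAM steps with fixed proximal parameters, and a large $\rho_0$. There are three contributions.

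1. We define regular critical points by an explicit algebraic condition and prove that generically all critical points are regular. Almost every feasible start then lies in the basin of a regular local minimizer (Theorem 3.3).
2. From every start in such a basin, tolerances $\epsilon_k\le\gamma_1\rho_k^{-2}$ give $\|P^{k+1}-P^k\|_2\to2$ and $\rho_k\to\infty$. Feasibility error $\zeta$ costs $\Omega(\zeta^{-2})$ PAM sweeps (Theorem 4.4).
3. Let $\epsilon_k=\epsilon_0q^k$ with $q\le\mu^{-2}$, where $\mu$ is the penalty growth factor. Item 2 applies if $\epsilon_0\le\gamma_1\rho_0^{-2}$. If instead $\gamma_2\rho_0^{-2}\le\epsilon_0\le\rho_0^{-1}$, the run from the same start converges and costs $O(\zeta^{-1/3}\log^2(1/\zeta))$ sweeps (Theorem 4.6).

Informally, rotating a solution also rotates its multiplier, and PAM is repelled from the basis that matches the current multiplier. The warm start lies very close to this unstable equilibrium. We show that it misses by a distance of exact order $\rho^{-1}$, which produces a gradient of order $\rho^{-2}$. A tolerance that detects this gradient forces a reflection, and each reflection creates the offset that causes the next one.

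### 1.1. Notations

The Frobenius, spectral, and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$. We write $\mathrm{St}$ for the $r\times d$ matrices with orthonormal columns, $\mathrm{Gr}$ for their ranges, and $\mathfrak{so}(d)$ for the skew-symmetric $d\times d$ matrices. Both $a\lesssim b$ and $a=O(b)$ denote a bound by $Cb$. Unless stated otherwise, constants may depend on the data, the start, and the fixed parameters, but not on penalties, tolerances, or iteration indices.

### 1.2. Organization

Section 2 recalls the model and the algorithm. Section 3 defines regularity and proves that it is generic. Section 4 treats the two sides of the threshold, and section 5 discusses the scope of the results.

## 2. The DPRC model and its optimization method

### 2.1. The model

Let $X=[X_1,\dots,X_m]\in\mathbb R^{r\times n}$, $2\le d<r$, and $\eta>0$. As in [8, section 3.1], $Z$ belongs to the space $\mathcal W$ of matrices that are block diagonal by class and have zero diagonal. We write $Y$ for the transpose of the latent matrix $H$ of [8], and put
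$$W=(Y,Z,P,J)\in\mathcal M:=\mathbb R^{n\times d}\times\mathcal W\times\mathbb R^{r\times d}\times\mathrm{St}.$$
Problem (4.1) of [8] minimizes $\Phi$ subject to $c=0$, where
$$\Phi(W)=\|Y-Z^TY\|^2+\eta\|Z\|^2+\operatorname{tr}(P^TSP),\qquad c(W)=\begin{bmatrix}X^TP-Y\\P-J\end{bmatrix}.\tag{2.1}$$
In [8], $S=S_b-\nu S_w$ with $\nu>0$ is formed from the between-class and within-class scatter matrices, and we read the scatter term as a trace. Our results also hold with the opposite sign of $S$. For $\Lambda\in\mathbb R^{(n+r)\times d}$, the augmented Lagrangian is
$$L(W)=\Phi(W)+\langle\Lambda,c(W)\rangle+\tfrac\rho2\|c(W)\|^2 .$$

### 2.2. The inexact ALM

Fix $\tau\in(0,1)$, $\mu>1$, $s_1,\dots,s_4>0$, and a bounded box $\mathcal K$ of multipliers. A *sweep* $W_{j-1}\to W_j$ minimizes $L$ exactly in $Y,Z,P,J$ in turn, with the proximal term $\frac{\rho s_i}2\|\cdot-\text{old value}\|^2$ added in the $i$th block. Let $\Delta_j=W_j-W_{j-1}$, and let $A_j$ be the residual [8, (4.7)], whose form is given in (2.4) below.

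**Algorithm 2.1** (Algorithms 4.1 and 4.2 of [8]). For $k=0,1,\dots$:

- **s1.** With $(\Lambda,\rho)=(\Lambda^k,\rho_k)$, perform sweeps from $W_0=W^k$. Let $W^{k+1}$ be the first $W_j$, $j\ge1$, with $\rho_k\|A_j\|_\infty\le\epsilon_k$.
- **s2.** Let $\Lambda^{k+1}$ be the projection of $\Lambda^k+\rho_kc(W^{k+1})$ onto $\mathcal K$.
- **s3.** Set $\rho_{k+1}=\rho_k$ if both blocks of $c$ have decreased by the factor $\tau$ in $\|\cdot\|_\infty$. Otherwise set $\rho_{k+1}=\mu\rho_k$.
- **s4.** Stop if $\|c(W^{k+1})\|_\infty\le\zeta$.

Statements about $k\to\infty$ refer to the run without step s4.

### 2.3. Basic estimates

Let $\Lambda\in\mathcal K$ and let $\rho$ be large. Since $\|P\|\le\|c\|+\sqrt d$,
$$L(W)\ge\eta\|Z\|^2+\tfrac\rho4\|c(W)\|^2-C.\tag{2.2}$$
Hence each sublevel set is bounded uniformly in $\rho$. The proximal terms give
$$\rho\|\Delta_j\|^2\lesssim L(W_{j-1})-L(W_j).\tag{2.3}$$
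On bounded sets, formula (4.7) of [8] reads
$$A_j=-B\Delta_j+O(\|\Delta_j\|/\rho),\tag{2.4}$$
where
$$B(\delta Y,\delta Z,\delta P,\delta J)=(s_1\delta Y+X^T\delta P,\ s_2\delta Z,\ s_3\delta P+\delta J,\ s_4\delta J).$$
By the optimality conditions of the four blocks, $\rho A_j-\nabla L(W_j)$ is normal to $\mathcal M$ at $W_j$. Let $g(W)$ be the norm of the tangential part of $\nabla L(W)$. Then
$$g(W_j)\le\rho\|A_j\|\lesssim\rho\|\Delta_j\|.\tag{2.5}$$
In particular, step s1 terminates for $\epsilon_k>0$, and its output has $g\lesssim\epsilon_k$.

Following Fletcher [11], we use a multiplier function and the associated Lagrangian:
$$\lambda(W)=\begin{bmatrix}\lambda_1\\ \lambda_2\end{bmatrix}=\begin{bmatrix}\nabla_Y\Phi\\-X\nabla_Y\Phi-2SP\end{bmatrix},\qquad \Psi=\Phi+\langle\lambda,c\rangle .$$
Put
$$\Lambda^+=\Lambda+\rho c(W),\quad u=\lambda(W)-\Lambda,\quad e=\Lambda^+-\lambda(W),\quad F=\big(\nabla_Z\Phi,\ (I-JJ^T)\lambda_2\big),$$
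where $\nabla_Z$ is taken in $\mathcal W$. We have $\nabla L=(-e_1,\nabla_Z\Phi,Xe_1+e_2,-\lambda_2-e_2)$. Therefore
$$\rho c=u+e,\qquad\|e\|+\|F\|\lesssim g,\tag{2.6}$$
$$L=\Psi-\langle u,c\rangle+\tfrac\rho2\|c\|^2=\Psi+\frac{\|e\|^2-\|u\|^2}{2\rho}.\tag{2.7}$$

The group $O(d)$ acts by $WQ=(YQ,Z,PQ,JQ)$. It preserves $\Phi$ and multiplies $c$ and $\lambda$ on the right by $Q$. Its generators are the tangent vectors $v_W(\Omega)=(Y\Omega,0,P\Omega,J\Omega)$, $\Omega\in\mathfrak{so}(d)$. Differentiating $L$ along the action gives the Noether-type identity
$$\rho\langle\nabla L(W),v_W(\Omega)\rangle=\rho\langle\Lambda,c\,\Omega\rangle=-\langle\Lambda\Omega,\Lambda^+\rangle.\tag{2.8}$$

## 3. Regular critical points

### 3.1. The offset map

Let $\varphi(Y)=\min_{Z\in\mathcal W}\{\|Y-Z^TY\|^2+\eta\|Z\|^2\}$. This is a smooth rational function and a sum over the classes. The reduced objective
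$$f(P)=\varphi(X^TP)+\operatorname{tr}(P^TSP)$$
defines a function on $\mathrm{Gr}$. Its critical points correspond to the orbits of zeros $W^*$ of $(c,F)$, and these zeros are the KKT points of (2.1). The multiplier at $W^*$ is
$$\Lambda^*=\lambda(W^*)=\begin{bmatrix}\nabla\varphi(Y)\\-\nabla f(P)\end{bmatrix}.$$

Fix such a point, abbreviate $v=v_{W^*}$, and complete $P$ to an orthogonal matrix $[P,P_\perp]$. For $w=[w_1;w_2]$, consider the linearized system
$$c(\xi)=w,\qquad F'(W^*)\xi=0,\qquad \xi\in T_{W^*}\mathcal M.\tag{3.1}$$
Every $v(\Omega)$ solves the homogeneous system, so we may take $\delta J=P_\perp K$. After eliminating $\delta Z$ and writing $\delta\lambda=\lambda'(W^*)\xi$, the system becomes
$$\begin{gathered}\delta P=P_\perp K+w_2,\qquad\delta Y=X^T\delta P-w_1,\qquad\delta\lambda_1=\nabla^2\varphi(Y)\delta Y,\\ \delta\lambda_2=-X\delta\lambda_1-2S\delta P,\qquad P_\perp^T\delta\lambda_2+KP^T\nabla f(P)=0.\end{gathered}\tag{3.2}$$
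The operator acting on $K$ in the last equation is minus the Hessian of $f$ on $\mathrm{Gr}$. If this Hessian is nonsingular, (3.1) has a solution $\xi_w$ that is unique modulo $v(\mathfrak{so}(d))$.

Define two forms on $\mathfrak{so}(d)$:
$$\begin{aligned}\mathfrak a(\Omega,\Omega')&=\langle v(\Omega),Bv(\Omega')\rangle=(1+s_1)\langle Y\Omega,Y\Omega'\rangle+(1+s_3+s_4)\langle\Omega,\Omega'\rangle,\\ \mathfrak b(\Omega,\Omega')&=\langle\Lambda^*\Omega,\Lambda^*\Omega'\rangle.\end{aligned}$$
The first is an inner product, and we denote its norm by $|\cdot|$. The second is an inner product when $N=\Lambda^{*T}\Lambda^*$ is nonsingular. The *primal phase* $\omega(\xi)$ and the *dual phase* $\chi(\xi)$ of an ambient vector $\xi$ are the elements of $\mathfrak{so}(d)$ such that, for all $\Omega$,
$$\mathfrak a(\Omega,\omega(\xi))=\langle v(\Omega),B\xi\rangle,\qquad\mathfrak b(\Omega,\chi(\xi))=\langle\Lambda^*\Omega,\lambda'(W^*)\xi\rangle.$$
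Both phases send $v(\Omega)$ to $\Omega$. Thus the *offset map*
$$\kappa(w)=\omega(\xi_w)-\chi(\xi_w)$$
is well defined and linear.

**Definition 3.1.** A critical point is *regular* if

1. the Hessian of $f$ on $\mathrm{Gr}$ is nonsingular;
2. $N$ has $d$ distinct positive eigenvalues;
3. $\kappa(\Lambda^*E)\ne0$ for each of the $2^d-1$ nonzero spectral projectors $E$ of $N$.

Regularity depends only on the orbit of the point.

On $\ker c$, the form $\langle\xi,B\xi'\rangle$ is symmetric and positive definite. It therefore defines a metric on the feasible manifold $\mathcal F=\{W\in\mathcal M:c(W)=0\}$. The *basin* of a critical orbit is the set of points of $\mathcal F$ from which the gradient descent flow of $\Phi$ in this metric tends to the orbit.

### 3.2. Genericity

Fix $P\in\mathrm{St}$, and let $Y=X^TP$ and $R=[X^T,\nabla\varphi(Y)]$. Define
$$\mathcal G=R^TR,\qquad\mathcal H(V,V')=\nabla^2\varphi(Y)[RV,RV'],\quad V,V'\in\mathbb R^{(r+d)\times d}.$$
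The point $P$ is critical exactly when
$$P_\perp^T\big(X\nabla\varphi(Y)+2SP\big)=0.\tag{3.3}$$
These are $d(r-d)$ linear equations in $(\mathcal G,S)$, and they prescribe the block $P_\perp^TSP$.

**Lemma 3.2.** *There is a polynomial $p$ such that a critical point $P$ is regular if and only if $p(\mathcal G,\mathcal H,S)\ne0$. Moreover, if $Y^TY$ is not a multiple of the identity, then $P$ is a regular critical point for some symmetric $S$.*

*Proof.* For $w=\Lambda^*E$ we have $\delta Y=R[\delta P;-E]$. System (3.2) and the two phases involve $\delta\lambda_1$ only through $R^T\delta\lambda_1$. Hence the Hessian and $N$ are polynomial in $(\mathcal G,\mathcal H,S)$, while $\kappa(\Lambda^*E)$ is linear in $E$ with rational coefficients.

Express the spectral projectors by Lagrange interpolation at the eigenvalues of $N$. The product $\prod_E\|\kappa(\Lambda^*E)\|^2$ is symmetric in these eigenvalues, so it is rational in $(\mathcal G,\mathcal H,S)$. Multiply it by a high power of the product of the discriminant of $N$ and the determinants of $N$, $\mathfrak a$, $\mathfrak b$, and the Hessian. This gives $p$.

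For the second assertion, rotate $P$ so that $G=Y^TY$ has no zero off-diagonal entry. This is possible because each off-diagonal entry of $Q^TGQ$ is a nonzero analytic function of $Q\in SO(d)$. Let $\Sigma=\operatorname{Diag}(1,\dots,d)$. By invariance, $Y^T\nabla\varphi(Y)$ is symmetric. We can therefore choose a symmetric $S$ with
$$\nabla f(P)=\theta P\Sigma,\qquad P_\perp^TSP_\perp=\sigma I.$$
Then $P^TSP=\frac\theta2\Sigma+O(1)$, and $P_\perp^TSP$ is independent of $\theta$ and $\sigma$. Also $N=\theta^2\Sigma^2+O(1)$. For large $\theta$, condition 2 holds and $E=E_0+O(\theta^{-2})$, where $E_0\neq0$ is a diagonal $0$–$1$ matrix.

Fix such a $\theta$ and let $\sigma\to\infty$. The Hessian becomes nonsingular, and $K\to0$ in (3.2). The limiting values satisfy
$$\begin{gathered}\delta P=-\theta P\Sigma E_0+O(\theta^{-1}),\qquad\delta Y=-\theta Y\Sigma E_0+O(1),\\ \delta\lambda_1=O(\theta),\qquad P^T\delta\lambda_2=\theta^2\Sigma^2E_0+O(\theta).\end{gathered}$$
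The second block of $\Lambda^*\Omega$ is $-\theta P\Sigma\Omega$, and diagonal matrices are orthogonal to $\mathfrak{so}(d)$. Thus, for $\|\Omega\|\le1$,
$$\langle\Lambda^*\Omega,\delta\lambda\rangle=O(\theta^2),\qquad\langle v(\Omega),B\xi_w\rangle=-\theta(1+s_1)\langle\Omega,G\Sigma E_0\rangle+O(1).$$
Since $\mathfrak b\gtrsim\theta^2$, we get $\chi(\xi_w)=O(1)$. The diagonal matrix $\Sigma E_0$ is not scalar, so $G\Sigma E_0$ is not symmetric, and $|\omega(\xi_w)|\gtrsim\theta$. Condition 3 follows by taking first $\theta$ and then $\sigma$ large. ∎

**Theorem 3.3.** *All critical points are regular in each of the following cases.*

(i) *$X$ is any matrix such that $XX^T$ is not a multiple of the identity, and $S$ lies outside a null set of symmetric matrices.*

(ii) *$S=\pm(S_b-\nu S_w)$, there are $m\ge6r^2d^2$ classes of $t\ge2$ unit-norm samples each, and $X$ lies outside a null set of $(\mathbb S^{r-1})^{mt}$.*

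*When all critical points are regular, almost every point of $\mathcal F$ lies in the basin of a regular local minimizer.*

*Proof.* We use the dimension theory of semialgebraic sets [5]. Recall that $\dim\mathrm{Gr}=d(r-d)$.

(i) The pairs $(\operatorname{range}P,S)$ satisfying (3.3) form an affine bundle over $\mathrm{Gr}$. Its dimension equals that of the space of symmetric matrices. The subspaces on which $P^TXX^TP$ is scalar form a proper algebraic subset of $\mathrm{Gr}$. Over every other subspace, Lemma 3.2 shows that the irregular pairs form a proper algebraic subset of the fiber. So the irregular pairs have smaller dimension than the bundle, and their projection to $S$ is a null set.

(ii) It suffices to prove that, for each fixed $P$, the data for which $P$ is critical and irregular have codimension greater than $d(r-d)$.

Let $a=X\mathbf 1$ and $T=\sum_iX_i\mathbf 1\mathbf 1^TX_i^T$. Then
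$$S_b-\nu S_w=\tfrac{1+\nu}{t}\,T-\nu XX^T-\tfrac1naa^T.\tag{3.4}$$
Because $\varphi$ is a sum over classes,
$$(\mathcal G,\mathcal H,a,T)=\sum_{i=1}^m\Theta(X_i)$$
for a smooth rational map $\Theta$ on the connected manifold $(\mathbb S^{r-1})^t$. Let $\mathbb V$ be the span of all differences of values of $\Theta$. The sum takes values in a translate $\mathbb A$ of $\mathbb V$. Counting coordinates gives $\dim\mathbb V+d(r-d)\le6r^2d^2\le m$.

We first bound the set where the sum is not a submersion into $\mathbb A$. For each proper subspace $\mathbb V'\subset\mathbb V$, the condition $\operatorname{range}\Theta'(X_i)\subset\mathbb V'$ defines a proper algebraic subset, since otherwise $\Theta$ would stay in a translate of $\mathbb V'$. At a nonsubmersive point, the spaces $\sum_{l\le i}\operatorname{range}\Theta'(X_l)$ are all proper, and they fail to grow for at least $m-\dim\mathbb V+1$ indices $i$. Given the earlier classes, each failure imposes positive codimension on $X_i$. The nonsubmersive set thus has codimension greater than $d(r-d)$.

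Next, changing the signs of samples does not change $\mathcal G$ or $\mathcal H$. Apply this to the classes $V=(x,x,\dots,x)$ and $V'=(-x,x,\dots,x)$:
$$\Theta(V)+\Theta(-V)-\Theta(V')-\Theta(-V')=(0,0,0,\,8(t-1)xx^T).$$
Hence $T$ is a free symmetric coordinate on $\mathbb A$. By (3.4), we may replace it by the free coordinate $S$. In these coordinates, (3.3) defines an affine subspace of codimension $d(r-d)$. The polynomial $p$ does not vanish identically on it, by Lemma 3.2 applied to data whose samples all equal the first column of $P$. So the irregular critical locus has codimension greater than $d(r-d)$ in $\mathbb A$. Preimages under a submersion preserve this bound, which proves (ii).

Finally, if all critical points are regular, then $\Phi$ is a coercive Morse–Bott function on $\mathcal F$ with finitely many critical orbits. Each flow line tends to one of them, and the stable set of an orbit is an immersed submanifold whose codimension is the index [4, Appendix]. The basins of the nonminimizing orbits are therefore null. ∎

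## 4. Oscillation and convergence

This section needs regularity of one orbit only.

**Assumption 4.1.** $\Gamma$ is the orbit of a regular local minimizer, and $W^0\in\mathcal F$ lies in its basin. Moreover, $\Lambda^0=0$, and the interior of $\mathcal K$ contains $0$ and $\lambda(\Gamma)$.

### 4.1. The output of a subproblem

Let $f^*$ be the value of $\Phi$ on $\Gamma$, and let $y=\operatorname{dist}(W,\Gamma)$. The kernel of the derivative of $(c,F)$ on $\Gamma$ is the tangent space of $\Gamma$. So on a small closed tube $U=\{y\le y_0\}$ in $\mathcal M$,
$$y\lesssim\|c\|+\|F\|\lesssim\|c\|+g.\tag{4.1}$$
The function $\Psi$ is critical on $\Gamma$. On $\mathcal F$ it equals $\Phi$, which grows quadratically away from $\Gamma$. Compare $W$ with the feasible point $(X^TJ,Z,J,J)$, which lies within $O(\|c\|)$ of it. After shrinking $U$, this gives a $\gamma>0$ with
$$\gamma y^2-C\|c\|^2\le\Psi-f^*\lesssim y^2.\tag{4.2}$$
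For large $\rho$, (2.7) now yields
$$L\ge f^*+\gamma y^2-\|u\|^2/\rho\quad\text{on }U.\tag{4.3}$$

**Lemma 4.1.** *Suppose that Assumption 4.1 holds, $\rho_0$ is large, and $0<\epsilon_k\le1/\rho_k$ for all $k$. Then $W^1$ and all PAM iterates of the later subproblems lie in $U$. Each later subproblem starts with $L\le f^*+C/\rho$.*

*Proof.* By (2.2) and (2.3), sweeps have length $O(\rho^{-1/2})$ when $L$ is bounded above. If an iterate in $U$ has $L\le f^*+\gamma y_0^2/8$, then (4.3) gives $y\le y_0/2$ for large $\rho$. The next iterate is then in $U$, and by induction so are all the following ones. Call such an iterate *trapped*.

For the first subproblem we use the compactness argument of minimizing movements [1]. We may assume $W^0\notin\Gamma$. Ignore the stopping test, and interpolate the iterates linearly, with $W_j$ at time $j/\rho$. By (2.2) and (2.3), these curves are bounded, their derivatives are bounded in $L^2$, and $c=O(\rho^{-1/2})$ along them. As $\rho\to\infty$, subsequences converge locally uniformly, with weakly convergent derivatives, to curves in $\mathcal F$.

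Let $\xi$ be a smooth tangent field of $\mathcal F$, regarded as a function of $(Z,J)$. It is tangent to $\mathcal M$ and satisfies $c(\xi)=0$. Thus (2.4) gives
$$\langle\nabla\Phi(W_j),\xi\rangle=\langle\nabla L(W_j),\xi\rangle=-\langle B\rho\Delta_j,\xi\rangle+O(\|\Delta_j\|).$$
Every limit curve therefore solves the gradient flow from $W^0$. By uniqueness, the whole family converges to that flow.

Choose $T$ such that, after time $T$, the flow has $y\le y_0/2$ and $\Phi\le f^*+\gamma y_0^2/16$. Its gradient does not vanish on $[0,T+1]$, so for large $\rho$ the stopping test fails for all $j\le\rho(T+1)$. By (2.3), some $j\in[\rho T,\rho(T+1)]$ has $\|\Delta_j\|\lesssim1/\rho$. At that index, (2.5) and (2.6) give $\|c\|\lesssim1/\rho$. Hence $L=\Phi+O(1/\rho)$, and $W_j$ is trapped.

An output in $U$ has $g\lesssim1/\rho$, and so $\|c\|+y\lesssim1/\rho$ by (2.6) and (4.1). By (2.7) and (4.2), the next subproblem starts with $L\le f^*+C/\rho$, which means that it starts trapped. The lemma follows by induction. ∎

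**Lemma 4.2.** *Let $W\in U$, $\Lambda\in\mathcal K$, and $g=g(W)\lesssim1/\rho$. There is a point $W^*\in\Gamma$ such that $\Lambda^{*T}\Lambda^+$ is symmetric and*
$$\|W-W^*\|+\|\Lambda^+-\Lambda^*\|\lesssim g+\|c(W)\|\lesssim1/\rho,\tag{4.4}$$
$$\omega(W-W^*)=\rho^{-1}\kappa(\Lambda^*-\Lambda)+O(g+\rho^{-2}),\tag{4.5}$$
$$\|\Lambda^{*T}\Lambda-\Lambda^T\Lambda^*\|\lesssim\rho g+1/\rho.\tag{4.6}$$

*Proof.* By (2.6) and (4.1), a nearest point of $\Gamma$ satisfies (4.4). Rotate it by a matrix $Q\in O(d)$ that minimizes $\|\Lambda^+-\Lambda^*Q\|$. This gives the required symmetry. It also preserves (4.4), because $\|\Lambda^*(Q-I)\|\le2\|\Lambda^+-\Lambda^*\|$ and $\Lambda^*$ has full column rank.

Write $W-W^*=\xi+O(\rho^{-2})$ with $\xi$ tangent at $W^*$. Then
$$c(\xi)=\rho^{-1}(\Lambda^*-\Lambda)+O(\rho^{-2}),\qquad F'(W^*)\xi=O(g+\rho^{-2}).$$
It follows that $\omega(\xi)-\chi(\xi)=\rho^{-1}\kappa(\Lambda^*-\Lambda)+O(g+\rho^{-2})$. Moreover,
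$$\lambda'(W^*)\xi=\Lambda^+-\Lambda^*+O(g+\rho^{-2}),$$
and $\Lambda^+-\Lambda^*$ is orthogonal to every $\Lambda^*\Omega$. Hence $\chi(\xi)=O(g+\rho^{-2})$, which proves (4.5). Finally, (4.6) follows from (2.8) and (4.4). ∎

### 4.2. Oscillation below the threshold

The next lemma says that PAM cannot remove a phase of order $1/\rho$.

**Lemma 4.3.** *For any $C_0,\kappa_0>0$ there are $\alpha,\gamma_0>0$ such that the following holds for large $\rho$. Let $W^*\in\Gamma$, let $\Lambda^{*T}\Lambda$ be symmetric, and suppose that*
$$\|W_0-W^*\|+\|\Lambda-\Lambda^*\|\le C_0/\rho,\qquad|\omega(W_0-W^*)|\ge\kappa_0/\rho.$$
*Then no PAM iterate satisfies both $\|W_j-W^*\|\le\alpha$ and $g(W_j)\le\gamma_0\rho^{-2}$.*

*Proof.* Write $x=W-W^*$ and $\omega=\omega(x)$. We divide the proof into four steps.

(i) *Local estimates.* Let $\|x\|\le\alpha$. The linear map $\xi\mapsto\xi-v(\omega(\xi))$ vanishes on the kernel of the derivative of $(c,F)$. Also $\rho\|c\|\lesssim g+\|x\|+1/\rho$ by (2.6). Therefore
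$$\|x-v(\omega)\|\lesssim\|c\|+\|F\|+\|x\|^2\lesssim g+\|x\|^2+\rho^{-2}.$$
For small $\alpha$, this implies
$$\|x\|\lesssim|\omega|+g+\rho^{-2},\qquad\Lambda^+-\Lambda^*=\Lambda^*\omega+O(g+|\omega|^2+\rho^{-2}).\tag{4.7}$$
The symmetry hypothesis gives $\langle\Lambda\Omega,\Lambda^*\rangle=0$. So for $|\Omega|\le1$, identity (2.8) becomes
$$\rho\langle\nabla L(W),v_W(\Omega)\rangle=-\mathfrak b(\Omega,\omega)+O(g+|\omega|^2+\rho^{-2}).\tag{4.8}$$

At $W=W_j$ we may replace $\nabla L$ by $\rho A_j$, because $v_W(\Omega)$ is tangent. Using (2.4), (2.5), and $v_W(\Omega)=v(\Omega)+O(\|x\|)$, we obtain
$$\mathfrak a(\Omega,\omega_j-\omega_{j-1})=\rho^{-2}\mathfrak b(\Omega,\omega_j)+O\big((\|x_j\|+\rho^{-1})\|\Delta_j\|+\rho^{-2}|\omega_j|^2+\rho^{-4}\big).$$
Up to this error, $\omega_{j-1}=(I-\rho^{-2}\mathcal T)\omega_j$, where $\mathcal T$ is self-adjoint and positive definite with respect to $\mathfrak a$. After decreasing $\alpha$ to absorb the term $|\omega_j|^2$, we find a $\beta>0$ such that
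$$|\omega_j|-|\omega_{j-1}|\ge\beta\rho^{-2}|\omega_j|-C(\|x_j\|+\rho^{-1})\|\Delta_j\|-C\rho^{-4}\tag{4.9}$$
whenever $\|x_j\|\le\alpha$.

(ii) *The supposed end point.* Assume that $W_\ell$ satisfies both conditions in the lemma. By (4.8), $|\omega_\ell|\lesssim\gamma_0/\rho+|\omega_\ell|^2+\rho^{-2}$. For small $\alpha$ and $\gamma_0$, it follows that
$$|\omega_\ell|<\frac{\kappa_0}{4\rho}.$$
Then (4.7) gives $\|x_\ell\|\lesssim1/\rho$, and (2.7) and (4.2) give $L(W_\ell)=f^*+O(\rho^{-2})$. Since $L(W_0)\le f^*+C/\rho$, inequality (2.3) yields
$$\sum_{j\le\ell}\|\Delta_j\|^2\lesssim\rho^{-2}.\tag{4.10}$$

(iii) *The initial sweeps.* Let $j_0=\min\{\ell,\lceil\sqrt\rho\rceil\}$. By (4.10) and the Cauchy–Schwarz inequality, the first $j_0$ sweeps have total length $O(\rho^{-3/4})$. Thus $\|x_j\|\lesssim\rho^{-3/4}$ for $j\le j_0$. Summing (4.9) gives
$$|\omega_{j_0}|\ge\frac{\kappa_0}\rho-C\rho^{-3/2}>\frac{3\kappa_0}{4\rho}.$$
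In particular, $\ell>j_0=\lceil\sqrt\rho\rceil$.

By (4.10), some $1\le j\le j_0$ has $\|\Delta_j\|^2\lesssim\rho^{-5/2}$, and hence $\|e\|^2\lesssim\rho^{-1/2}$. At that index, (2.7) and (4.2) give $L\le f^*+C\rho^{-3/2}$. Consequently
$$\sum_{j_0<j\le\ell}\rho\|\Delta_j\|^2\lesssim\rho^{-3/2}.\tag{4.11}$$
For $j_0<j\le\ell$ we thus have $\|\Delta_j\|\lesssim\rho^{-5/4}$ and $g(W_j)\lesssim\rho^{-1/4}$.

(iv) *The remaining sweeps.* Let $i\in[j_0,\ell)$ be the last index with $|\omega_i|>3\kappa_0/(4\rho)$. If $i<j\le\ell$ and $\|x_j\|\le\alpha$, then (4.7) gives $\|x_j\|\lesssim\rho^{-1/4}$, and so $\|x_{j-1}\|\le\alpha$. By backward induction from $\ell$, the local estimates hold for all $i<j\le\ell$. For these indices,
$$\|x_j\|\lesssim\rho^{-1}+\rho\|\Delta_j\|.$$

Let $i'\le\ell$ be the first index after $i$ with $|\omega_{i'}|<\kappa_0/(2\rho)$. Since the sweeps have length $O(\rho^{-5/4})$, we have $|\omega_j|\ge\kappa_0/(4\rho)$ for $i<j\le i'$. By (4.9) and Young's inequality,
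$$|\omega_j|-|\omega_{j-1}|\ge\frac{\beta\kappa_0}{4\rho^3}-\frac{C\|\Delta_j\|}\rho-C\rho\|\Delta_j\|^2-\frac C{\rho^4}\ge-C'\rho\|\Delta_j\|^2 .$$
Summing and using (4.11), we get $|\omega_i|-|\omega_{i'}|\lesssim\rho^{-3/2}$. But this difference exceeds $\kappa_0/(4\rho)$, a contradiction for large $\rho$. ∎

**Theorem 4.4.** *Under Assumption 4.1 there are $\gamma_1,\bar\rho>0$ such that the following holds whenever $\rho_0\ge\bar\rho$ and $0<\epsilon_k\le\gamma_1\rho_k^{-2}$ for all $k$.*

1. *The iterates are bounded, the safeguard is never active, $\rho_k\to\infty$, and $\operatorname{dist}(W^k,\Gamma)\to0$.*
2. *There are nonzero orthogonal projectors $E_k$ such that $P^{k+1}=P^k(I-2E_k)+o(1)$. In particular, $\|P^{k+1}-P^k\|_2\to2$. Neither $\{P^k\}$ nor $\{\Lambda^k\}$ converges.*
3. *For every $k\ge1$, $\|c(W^{k+1})\|_\infty\gtrsim1/\rho_k$, and computing $W^{k+1}$ takes $\Omega(\rho_k^2)$ sweeps. For all sufficiently small $\zeta$, Algorithm 2.1 performs $\Omega(\zeta^{-2})$ sweeps before it stops.*

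*Proof.* Take $\gamma_1\le1$. By Lemmas 4.1 and 4.2, for each $k\ge1$ there is a point $W_k^*\in\Gamma$ such that $\Lambda_k^{*T}\Lambda^k$ is symmetric and
$$\|W^k-W_k^*\|+\|\Lambda^k-\Lambda_k^*\|\le C_0/\rho_k.\tag{4.12}$$
Here $C_0$ is independent of $\gamma_1$, and (4.4) shows that the safeguard is inactive.

Let $2\kappa_0>0$ be the minimum of $|\kappa(\Lambda^*E)|$ over $\Gamma$ and over the nonzero spectral projectors. We prove by induction that
$$|\omega(W^k-W_k^*)|\ge\kappa_0/\rho_k,\tag{4.13}$$
where the phase is taken at $W_k^*$. For $k=1$, use (4.5) with $\Lambda=0$, which corresponds to $E=I$. It gives the lower bound $(2\kappa_0-C\gamma_1-C/\rho_0)/\rho_0$. This suffices for small $\gamma_1$ and large $\bar\rho$.

Assume (4.13) for $k$, and write $W_{k+1}^*=W_k^*Q$ and $N=\Lambda_k^{*T}\Lambda_k^*$. By (4.6) and (4.12), $Q^TN$ is symmetric up to $O(1/\rho_k)$. If $Q_0$ is orthogonal and $Q_0^TN$ is exactly symmetric, then $(Q_0^TN)^2=N^2$. Since $N$ has distinct positive eigenvalues, this forces $Q_0=I-2E$ for a spectral projector $E$ of $N$. By compactness,
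$$Q=I-2E_k+o(1)$$
for a spectral projector $E_k$. Here and below, $o(1)$ is bounded by a function of $\rho_k$ that tends to zero at infinity.

If $E_k=0$, then $\|W^{k+1}-W_k^*\|\le\alpha$ and $g(W^{k+1})\lesssim\gamma_1\rho_k^{-2}$. This contradicts Lemma 4.3 when $\gamma_1$ is small. So $E_k\ne0$, and
$$\Lambda_{k+1}^*-\Lambda^k=2\Lambda_{k+1}^*Q^TE_kQ+o(1).\tag{4.14}$$
The matrix $Q^TE_kQ$ is a nonzero spectral projector at $W_{k+1}^*$. Hence $|\kappa(\Lambda_{k+1}^*-\Lambda^k)|\ge4\kappa_0-o(1)$, and (4.5) gives (4.13) for $k+1$.

By (4.12) and (4.14), the quantity $\rho_k\|c(W^{k+1})\|=\|\Lambda^{k+1}-\Lambda^k\|$ is bounded away from zero. The same holds for $k=0$, because $\Lambda^*\neq0$. If the penalties were bounded, step s3 would force $c(W^k)\to0$, which is impossible. Thus $\rho_k\to\infty$, and assertions 1 and 2 follow.

For $k\ge1$, Lemma 4.1 and (4.3) show that $L$ decreases by $O(1/\rho_k)$ between $W^k$ and $W^{k+1}$. If this takes $\ell$ sweeps, then (2.3) gives
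$$1\le\|W^{k+1}-W^k\|^2\le\ell\sum_{j\le\ell}\|\Delta_j\|^2\lesssim\ell/\rho_k^2 .$$
For small $\zeta$, stopping requires $k\ge1$ and $\rho_k\gtrsim1/\zeta$. This proves assertion 3. ∎

### 4.3. Convergence above the threshold

**Lemma 4.5.** *There are $C_1,C_2$ such that the following holds for large $\rho$. Suppose that the PAM iterates stay in $U$, and that $\|W_0-W^*\|+\|\Lambda-\Lambda^*\|\le\delta$ for some $W^*\in\Gamma$ and $\delta>0$. If the tolerance satisfies $\epsilon\ge C_2\delta/\rho$, then PAM stops within distance $C_1\delta$ of $W^*$, after $O(\rho\log\rho+\delta^2/\epsilon^2)$ sweeps.*

*Proof.* Put $h_j=L(W_j)-f^*$, so that $h_0\lesssim\rho\delta^2$. Consider the sweeps up to the stop or the first exit from the ball of radius $C_1\delta$ about $W^*$. The implied constants below are independent of $C_1\ge1$, and $\rho$ is large in terms of $C_1$.

By (2.3) and (4.3), $\rho\|\Delta_j\|^2\lesssim\rho\delta^2+(C_1\delta+\|\Delta_j\|)^2/\rho$. So each single sweep has length $O(\delta)$. By (2.6), (2.7), and (4.1)–(4.3),
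$$-CC_1^2\delta^2/\rho\le h_j\le Cy_j^2+Cg_j^2/\rho,\qquad y_j\lesssim g_j+C_1\delta/\rho.\tag{4.15}$$

We use the standard Łojasiewicz telescoping estimate. Suppose that $0<h_j\le\theta g_j^2$ with $\theta\gtrsim1/\rho$. Then (2.3) and (2.5) give $h_{j-1}-h_j\gtrsim h_{j-1}/(\theta\rho)$, and therefore
$$\|\Delta_j\|\lesssim\sqrt{(h_{j-1}-h_j)/\rho}\lesssim\sqrt\theta\,\big(\sqrt{h_{j-1}}-\sqrt{h_j}\big).\tag{4.16}$$
We divide the sweeps into three consecutive stages.

(i) While $\delta^2/\rho<h_j\le2Cg_j^2/\rho$, apply (4.16) with $\theta=2C/\rho$. This stage has $O(\log\rho)$ sweeps and length $O(\delta)$. At the first index where its condition fails, $y_j\lesssim\delta$, and (4.15) gives $h_j\lesssim\delta^2$.

(ii) After that index, while $h_j>\delta^2/\rho$, (4.15) gives $h_j\lesssim g_j^2$. By (4.16) with constant $\theta$, this stage has $O(\rho\log\rho)$ sweeps and length $O(\delta)$.

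(iii) Once $h_j\le\delta^2/\rho$, the remaining decrease is $O(C_1^2\delta^2/\rho)$. A sweep that fails the stopping test has $\rho\|\Delta_j\|\gtrsim\epsilon$. It lowers $h$ by at least a constant times $\epsilon\|\Delta_j\|$, and by at least a constant times $\epsilon^2/\rho$. There are thus $O(C_1^2\delta^2/\epsilon^2)$ such sweeps, of total length $O(C_1^2\delta/C_2)$.

The transition sweeps and the last sweep add $O(\delta)$. So the distance from $W^*$ never exceeds $C'\delta(1+C_1^2/C_2)$. Taking $C_1=2C'+1$ and $C_2=C_1^2$ excludes an exit from the ball. ∎

**Theorem 4.6.** *Suppose that Assumption 4.1 holds, and let $\epsilon_k=\epsilon_0q^k$ with $0<q\le\mu^{-2}$. There are $\gamma_1,\gamma_2,\bar\rho>0$ such that the following holds for every $\rho_0\ge\bar\rho$.*

1. *If $0<\epsilon_0\le\gamma_1\rho_0^{-2}$, then all conclusions of Theorem 4.4 hold.*
2. *If $\gamma_2\rho_0^{-2}\le\epsilon_0\le\rho_0^{-1}$, then $(W^k,\Lambda^k)$ converges to a KKT pair at the rate $O(q^k)$. Algorithm 2.1 stops after $O(\zeta^{-1/3}\log^2(1/\zeta))$ sweeps as $\zeta\to0$. The constants in these two bounds may depend on $\rho_0$.*

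*Proof.* Since $\rho_k\le\rho_0\mu^k$, we have $q^k\le(\rho_0/\rho_k)^2$. This proves assertion 1. In case 2 it gives $\epsilon_k\le1/\rho_k$, so Lemmas 4.1 and 4.2 apply and the safeguard is inactive.

We claim that Lemma 4.5 applies to the subproblem started at $W^k$ for every $k\ge1$, with
$$\delta_1=C/\rho_0,\qquad\delta_k=C\epsilon_{k-1}\quad(k\ge2).$$
For $k=1$, the distance bound is (4.4), and $\epsilon_1\ge C_2\delta_1/\rho_1$ holds for large $\gamma_2$. If the lemma applies at $k$, then (2.6) gives
$$\|c(W^{k+1})\|\lesssim(\delta_k+\epsilon_k)/\rho_k\lesssim\epsilon_k,\tag{4.17}$$
with constants independent of the $C$ in $\delta_k$. Now (4.4) gives the distance bound $\delta_{k+1}$. The condition $q\epsilon_k\ge C_2\delta_{k+1}/\rho_{k+1}$ holds for large $\bar\rho$, and the claim follows.

Consequently $\|W^{k+1}-W^k\|+\|\Lambda^{k+1}-\Lambda^k\|=O(q^k)$, and the limit is a KKT pair because $\delta_k\to0$. For $k\ge2$, a subproblem takes $O(\rho_k\log\rho_k)$ sweeps, and (4.17) gives
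$$\|c(W^{k+1})\|=O(q^k/\rho_k)=O(\rho_k^{-3}).$$
The algorithm therefore stops after $O(\log(1/\zeta))$ outer iterations, all with $\rho_k=O(\zeta^{-1/3})$. ∎

## 5. Conclusions

The subsequence convergence theorem of [8] allows every tolerance sequence that decreases to zero. In that generality it cannot be strengthened to whole-sequence convergence, even after null sets of training data and starting points are removed. For large penalties the failure begins at tolerances of order $\rho^{-2}$. Tightening the tolerances by a constant factor across this threshold raises the cost from at most $\zeta^{-1/3}$, up to logarithms, to at least order $\zeta^{-2}$.

The oscillation affects the basis, the multipliers, the penalties, and the running time. The range of $P^k$ still converges, so our results do not indicate a loss of recognition accuracy. The number of classes required in Theorem 3.3(ii) is far larger than in the experiments of [8]. For small training sets we have proved genericity only after perturbing $S$, although Theorems 4.4 and 4.6 apply to any regular local minimizer. We have not treated small initial penalties or the variant that replaces exact block minimization by gradient steps.
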